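# Global Tail Asymmetry: A Hadamard Inequality for Causal Discovery in Multivariate Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-induced asymmetry is the principle that extremes are easier to predict along causal edges than against them. For optimally fitted predictors it can fail locally. Backward prediction along an edge may be the easier one, and a child may predict a node better than its parents do. We ask whether a wrong graph can collect enough of these gains to beat the true one. With absolute log-tail errors censored at the threshold, it cannot. For every regularly varying law, the risks along a directed acyclic graph sum to at least the extremal coefficient, with equality exactly when the graph generates the tail law. In a recursive model, their product is at least the determinant of the coefficient matrix, with the same equality case. The second bound follows from a Hadamard inequality for nonlinear predictors. The results cover all max-linear models and a nonparametric class of convex mechanisms, without a candidate skeleton or a separation assumption. For max-linear models of bounded in-degree, we also show how to compute the global minimizer of the penalized total risk in polynomial time.

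*Keywords:* Extremal coefficient, Max-linear models, Score-based structure learning.

## 1 Introduction

In a heavy-tailed system, a large shock reaches the descendants of the node where it occurs and leaves the other nodes at ordinary levels. Two lines of work use this fact to learn a directed acyclic graph (DAG).

The *coefficient line* reads the graph from summaries of the distribution. Causal tail coefficients and minimum ratios give the ancestral relation (Gnecco et al., 2021; Routh and Bai, 2026; Routh, 2026; Bücher and Krali, 2026). In max-linear models the minimum DAG is identifiable (Gissibl and Klüppelberg, 2018; Gissibl et al., 2021), and it can be learned from scalings of partial maxima (Klüppelberg and Krali, 2021).

The *prediction line* ranks graphs by goodness of fit. Tran et al. (2024) do this for trees. For general DAGs, Li and Castro-Camilo (2026) predict each log-tail coordinate by a max-linear envelope of its candidate parents. They add up the mean absolute errors, or their logarithms. The first version of their paper assumes that the true parents are optimal at each node. The revised version proves identifiability in max-linear models for offsets fixed at a lower quantile. It requires a candidate skeleton, conditions linking the quantile to the unknown shock weights, and two further marginal conditions. Its separation can be of order $1/\log u$ at threshold $u$.

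Both versions compare graphs one node at a time. That comparison is unavailable when each node uses its best predictor, since descendants are often excellent predictors (Example 1). We therefore ask a different question: does acyclicity force every gain from backward prediction to be paid for elsewhere in the graph?

We show that it does, and make three contributions. First, we find the sharp lower bound for the sum of the risks under an arbitrary tail law. Second, we prove a determinant inequality for monotone convex predictors, which gives the sharp lower bound for their product. Third, we turn the first bound into a finite-sample guarantee and an algorithm for the global minimizer. Our main risk censors the coordinates at the threshold. Proposition 1 treats the uncensored risk.

Determinant arguments are familiar for linear models. Loh and Bühlmann (2014) treat least squares with known error variances. Closest to ours, Chaudhuri et al. (2026) apply the classical Hadamard inequality to the log absolute error score. These arguments need residuals that are linear in the data, and envelope residuals are not.

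Section 2 states the population results, Section 3 gives the estimator, and Section 4 its guarantees. Section 5 contains examples and Section 6 concludes. Proofs are in the appendices.

## 2 Identifiability via Global Tail Asymmetry

### 2.1 Censored Tail Prediction Risk

Let $V=\{1,\dots,p\}$ and let $X$ have continuous margins $F_j$. Put $Y_j=1/\{1-F_j(X_j)\}$ and $Z_j=\log(Y_j/u)$. Homogeneous always means positively homogeneous of order one. We assume that $Y$ is regularly varying. Thus there is a finite, compactly supported spectral measure $H$ on $[0,\infty)^p$ such that

$$v\,\mathbb P\{g(Y)>v\}\to\int g\,dH\qquad(v\to\infty)$$

for every continuous homogeneous $g\ge0$. We identify measures that give the same integrals. Note that $\int w_j\,dH=1$. The extremal coefficient of $A\subseteq V$ is $\theta(A)=\int\max_{m\in A}w_m\,dH$, with empty maxima equal to zero.

Let $\mathcal C_A$ be the class of non-decreasing, homogeneous, convex functions $h:[0,\infty)^p\to[0,\infty)$ that depend only on the coordinates in $A$. Let $\mathcal M_A$ be the subclass $h(w)=\max_{m\in A}c_mw_m$. On the log scale these are the max-linear envelopes. Throughout, $\mathcal H$ denotes either $\mathcal C$ or $\mathcal M$. Write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf 1=\mathbf 1_V$. Monotonicity and Jensen's inequality give

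$$h(w)\le h(\mathbf 1)\max_{m\in A}w_m,\qquad \int h\,dH\ge h(\mathbf 1).\tag{1}$$

**Definition 1 (Censored tail prediction risk).** For $A\subseteq V\setminus\{j\}$,

$$R_{j\mid A}(u)=\inf_{h\in\mathcal H_A,\ h(\mathbf 1)\le2}\ u\,\mathbb E\bigl|Z_j^+-\{\log h(Y)-\log u\}^+\bigr|.$$

**Lemma 1 (Limiting risk).** *As $u\to\infty$,*

$$R_{j\mid A}(u)\to R_{j\mid A}:=\min_{h\in\mathcal H_A}\int|w_j-h(w)|\,dH\le1.$$

For max-linear $h$, the limiting loss is the distance of Davis and Resnick (1993); see also Makogin et al. (2026). For a DAG $G$ we write $R_j(G)=R_{j\mid\mathrm{pa}_G(j)}$.

### 2.2 Two Sharp Inequalities

We say that $G$ *generates* $H$ if there are $h_j\in\mathcal H_{\mathrm{pa}_G(j)}$ and $r_j\ge0$ such that $H=\sum_{s\in V}\delta_{v_s}$, where the vectors $v_s$ solve

$$v_{sj}=h_j(v_s)+r_j1\{s=j\}.$$

In words, every extreme starts at one node and propagates along $G$.

**Theorem 1 (Total risk).** *For every spectral measure $H$ and every DAG $G$,*

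$$\sum_{j\in V}R_j(G)\ge\theta(V),$$

*with equality if and only if $G$ generates $H$.*

No structural model is assumed here. The excess over $\theta(V)$ therefore measures lack of fit, and its minimum over $G$ vanishes exactly for recursive tail laws.

The logarithmic score needs a different argument, which rests on a deterministic inequality.

**Theorem 2 (Hadamard inequality for convex predictors).** *Let $B=(b_{sj})$ be a nonnegative upper triangular $p\times p$ matrix with positive diagonal and rows $b_s$. Let $G$ be any DAG on $V$, let $h_j\in\mathcal C_{\mathrm{pa}_G(j)}$, and put $e_{sj}=b_{sj}-h_j(b_s)$. Then*

$$\det B\ \le\ \prod_{j}\Bigl(\max_s e_{sj}^++\sum_s e_{sj}^-\Bigr)\ \le\ \prod_{j}\sum_s|e_{sj}|.\tag{2}$$

*The outer terms are equal if and only if $e_{sj}=b_{jj}1\{s=j\}$ for all $s,j$.*

The order in which $B$ is triangular need not be related to $G$. For linear $h_j$, the residual matrix has the same determinant as $B$, and the outer inequality follows from Hadamard's. The nonlinear case cannot be reduced to this column by column. For instance, $(1,1,1)$ is the coordinatewise maximum of $(1,1,0)$ and $(0,1,1)$, yet it is far from their linear span.

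### 2.3 Global Identifiability

**Assumption 1 (Recursive model).** There is a DAG $G_0$, labelled so that edges point from smaller to larger nodes, such that for each $j$

$$X_j=f_j(X)+\epsilon_j\quad\text{or}\quad X_j=\max\{f_j(X),\epsilon_j\}.$$

The innovations are independent and positive, with $\mathbb P(\epsilon_j>x)\sim d_jx^{-\alpha}L(x)$, where $d_j,\alpha>0$ and $L$ is slowly varying. The map $w\mapsto f_j(w^{1/\alpha})^\alpha$ belongs to $\mathcal H_{\mathrm{pa}_{G_0}(j)}$ and is positive at $\mathbf 1_{\{m\}}$ for each parent $m$.

This covers max-linear mechanisms for every $\alpha$, and weighted $\ell_q$ mechanisms with $q\ge\alpha$. The mechanisms may differ between nodes.

Solving the equations gives $X=\Phi(\epsilon)$ with $\Phi$ continuous and homogeneous. The mapping theorem for regular variation (cf. Routh, 2026, Lemma 5) gives

$$H=\sum_s\delta_{b_s},\qquad b_{sj}=\frac{d_s\Phi_j(\mathbf 1_{\{s\}})^\alpha}{\sum_{m}d_m\Phi_j(\mathbf 1_{\{m\}})^\alpha}.$$

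Here $b_{sj}>0$ exactly when $s\in\mathrm{An}(j)$, the set consisting of $j$ and its ancestors in $G_0$. Let $\beta$ be the smallest positive entry of $B$. In a max-linear model, the minimum DAG $G^*$ of Gissibl and Klüppelberg (2018) has an edge $i\to j$ exactly when

$$\Delta_{ij}:=b_{ij}-\max_{m\ne i,j}b_{im}b_{mj}/b_{mm}>0.$$

**Theorem 3 (Global identifiability).** *Under Assumption 1, the following hold.*

*(i) Every DAG $G$ satisfies*

$$\sum_jR_j(G)\ge\sum_jb_{jj},\qquad\sum_j\log R_j(G)\ge\sum_j\log b_{jj}.$$

*In each case equality holds if and only if $G$ generates $H$, as $G_0$ does.*

*(ii) Every inclusion-minimal minimizer has the same ancestral relation as $G_0$. If $\mathcal H=\mathcal M$, the minimizers are exactly the DAGs containing $G^*$.*

*(iii) Suppose that, in a topological order of $G$, exactly $N\ge1$ nodes come after one of their true descendants. Then*

$$\prod_jR_j(G)\ge(1-\beta)^{-N}\prod_jb_{jj}.$$

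The gap in (iii) depends on neither $p$ nor the threshold, and it is attained. For two nodes with $b_1=(1,\kappa)$ and $b_2=(0,1-\kappa)$, the reversed graph has risk product $\min\{1,(1-\kappa)/\kappa\}=(1-\kappa)/(1-\beta)$.

Theorem 2 also applies without censoring. Consider the population counterpart of the sum of absolute envelope residuals of Li and Castro-Camilo (2026), with optimal offsets:

$$\tilde R_{j\mid A}(u)=\inf_{c}\mathbb E\Bigl[\bigl|Z_j-\max\bigl(\{c_0\}\cup\{Z_m+c_m:m\in A\}\bigr)\bigr|\ \Big|\ \|Y\|_\infty>u\Bigr].$$

Let $\pi$ be the probability measure on $V$ with $\pi_s=b_{ss}/\theta(V)$.

**Proposition 1 (Uncensored score).** *Suppose that Assumption 1 holds and $\pi(\mathrm{An}(j))\le1/2$ for all $j$. For all large $u$, every DAG minimizing $\sum_j\log\tilde R_{j\mid\mathrm{pa}_G(j)}(u)$ contains the transitive reduction of $G_0$.*

The condition says that no node is reached by more than half of the extreme events. The proof shows that the leading term of the uncensored risk records only which shocks reach which nodes. Censoring keeps their magnitudes, which is why Theorem 3 recovers all of $G^*$.

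## 3 Methodology

We now take $\mathcal H=\mathcal M$. Given $n$ independent observations, choose an integer $k\le n/2$ and set $u=n/k$. Put

$$\hat Y_j^{(t)}=\frac{n}{n+1-\mathrm{rank}(X_j^{(t)})},\qquad\hat\ell(c)=\frac1k\sum_{t=1}^n\log^+\Bigl(\max_mc_m\hat Y_m^{(t)}/u\Bigr).$$

This estimates $\ell(c)=\int\max_mc_mw_m\,dH$. Since $|a-b|=2\max(a,b)-a-b$, the minimized sum of censored absolute residuals, divided by $k$, is

$$\hat R_{j\mid A}=\min_c\bigl\{2\hat\ell(c+\mathbf 1_{\{j\}})-\hat\ell(c)-\hat\ell(\mathbf 1_{\{j\}})\bigr\}.$$

Here $c$ is supported on $A$ and has entries in the grid $\{0,1/k,\dots,2\}$. For a penalty $\lambda>0$, the score of a DAG is

$$\hat S(G)=\sum_j\bigl\{\hat R_{j\mid\mathrm{pa}_G(j)}+\lambda|\mathrm{pa}_G(j)|\bigr\}.$$

Minimizing each summand separately would select descendants. The proof of Theorem 1 suggests a way to exclude them, through the local excess

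$$D_{j\mid A}=R_{j\mid A}-\theta(A\cup\{j\})+\theta(A)\ge0.$$

Let $\hat D_{j\mid A}$ be its empirical version, with $\hat\theta(A)=\hat\ell(\mathbf 1_A)$.

**Algorithm 1.** Fix an in-degree bound $d\ge1$. For each $j$, return the set $A$ that minimizes $\hat R_{j\mid A}+\lambda|A|$ subject to $|A|\le d$ and $\hat D_{j\mid A}\le\lambda$.

The algorithm imposes no acyclicity constraint. For fixed $d$, its running time is polynomial in $n$ and $p$.

## 4 Theoretical Properties

Let $\gamma$ be the smallest of the numbers $b_{jj}$ and the numbers $\Delta_{ij}$ over edges of $G^*$. Define the approximation error

$$\zeta(u)=\sup\bigl|v\,\mathbb P(\max_mc_mY_m>v)-\ell(c)\bigr|,$$

where the supremum is over $v\ge u$ and $c\in[0,2]^p$ with at most $d+1$ nonzero entries.

**Theorem 4 (Recovery of the global minimizer).** *Let Assumption 1 hold with $\mathcal H=\mathcal M$ and $p\ge2$, and let $G^*$ have in-degree at most $d$. There is a universal constant $C$ such that the following holds for $\delta\in(0,1/2]$. If*

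$$\eta:=C\Bigl\{d\sqrt{\frac{\log(pk/\delta)}{k}}+\zeta(u)\Bigr\}\quad\text{satisfies}\quad2\eta<\lambda\le\frac{\gamma^4}{32d},$$

*then, with probability at least $1-\delta$, $G^*$ is the unique minimizer of $\hat S$ among DAGs of in-degree at most $d$, and Algorithm 1 returns it.*

*For a fixed model, the minimizer remains consistent when $\hat R$ is replaced by $\log\hat R$ in $\hat S$, provided $\lambda\to0$ and $\sqrt{\log k/k}+\zeta(u)=o(\lambda)$ as $k\to\infty$.*

Neither the depth nor the out-degree of the graph enters the bound. The proof uses the joint law of the data only through $\zeta(u)$. It therefore also covers noisy or weakly confounded systems whose tails are this close to a max-linear law. The power of $\gamma$ has not been optimized.

## 5 Examples

**Example 1 (Local asymmetry fails).** With unit Fréchet innovations, let

$$X_1=\epsilon_1,\quad X_2=\max(0.75X_1,\,0.25\epsilon_2),\quad X_3=\max(0.9X_1,\,0.32X_2,\,0.02\epsilon_3).$$

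The columns of $B$ are $(1,0,0)$, $(0.75,0.25,0)$ and $(0.9,0.08,0.02)$. With a single predictor, the optimal coefficient is a weighted median of ratios. This gives

$$R_{2\mid\{3\}}=0.2,\qquad R_{3\mid\{2\}}=0.24,\qquad R_{2\mid\{1\}}=0.25,\qquad R_{1\mid\{3\}}=1/9.$$

Backward prediction is easier along the edge $2\to3$. Moreover, nodes 1 and 2 both prefer the sink to their true parent sets. The true graph still wins under both scores.

| Graph | Risks | Sum | Product |
|---|---|---|---|
| True | $1,\ 0.25,\ 0.02$ | $1.270$ | $0.005$ |
| $1\leftarrow3\to2$ | $1/9,\ 0.2,\ 1$ | $1.311$ | $0.022$ |

**Example 2 (Convexity cannot be dropped).** Consider the fork $2\leftarrow1\to3$, with rows $(1,\kappa,\kappa)$, $(0,1-\kappa,0)$ and $(0,0,1-\kappa)$. The monotone homogeneous predictor $\min(w_2,w_3)/\kappa$ recovers $w_1$ without error. If it were allowed, the collider $2\to1\leftarrow3$ would have risks $0,1,1$. Their product is zero, and for $\kappa<1/2$ their sum is below $\theta(V)=3-2\kappa$. A more flexible predictor class can thus reverse every edge.

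## 6 Conclusion

Tail asymmetry holds for the graph as a whole, even where it fails for single edges and nodes. Among monotone convex predictors, the causal graph minimizes both the sum and the product of the censored risks.

The results have limits. Additive models with $\alpha>1$ and several parents are not convex on the Pareto scale, so Theorem 3 does not cover them. Strong hidden confounding is not covered either. Our high-dimensional guarantee concerns the sum of the risks, and we make no claim about greedy search. It is open whether the causal graph minimizes $\sum_j\varphi\{R_j(G)\}$ for every increasing concave $\varphi$.

## Appendix A. Proofs of Lemma 1 and Theorem 1 (Total Risk)

**Proof of Lemma 1.** For continuous homogeneous $g\ge0$, the quantity $v\mathbb P\{g(Y)>v\}$ is bounded in $v$. Dominated convergence gives

$$u\,\mathbb E\log^+\{g(Y)/u\}=\int_1^\infty uy\,\mathbb P\{g(Y)>uy\}\,\frac{dy}{y^2}\to\int g\,dH.\tag{3}$$

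Subadditivity and monotonicity give $|h(w)-h(w')|\le h(\mathbf 1)\|w-w'\|_\infty$. Hence the predictors with $h(\mathbf 1)\le2$ form a compact class for uniform convergence on the unit sphere. Both sides of (3) are monotone in $g$. Bracketing by finitely many functions $(g\pm\varepsilon\|\cdot\|_\infty)^+$ therefore makes (3) uniform over compact classes.

Now apply (3) to $w_j$, $h$ and $\max(w_j,h)$. The restriction $h(\mathbf 1)\le2$ is immaterial in the limit. By (1), any other predictor has loss above one, while $h=0$ has loss one. ∎

Define $\omega(x)=\min_{0\le z\le x}(x-z+z^2)$. It equals $x^2$ for $x\le1/2$ and $x-1/4$ otherwise, so it is convex and increasing.

**Lemma 2 (One-step bound).** *Let $A\subseteq P\subseteq V\setminus\{j\}$ and $h\in\mathcal C_A$. Put $M=\max_{m\in P}w_m$, $c=\max\{1,h(\mathbf 1)\}$, $g=h/c$ and $x=\int|\min(w_j,M)-g|\,dH$. Then*

$$\int|w_j-h|\,dH\ge\theta(P\cup\{j\})-\theta(P)+\omega(x).$$

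**Proof.** Put $K=\int g\,dH$, $I=\int\min(w_j,g)\,dH$ and $J=\int\min(w_j,M)\,dH$. By (1), $g\le M$. Hence $I\le J\le1$ and $x=K+J-2I$. Also $\theta(P\cup\{j\})-\theta(P)=1-J$. Since $\int\min(w_j,cg)\,dH\le\min(1,cI)$,

$$\int|w_j-h|\,dH-(1-J)\ge cK-2\min(1,cI)+J.$$

If $c=1$, the right side equals $x\ge\omega(x)$.

If $c>1$, then $K\ge1$ by (1), so $z:=1-I$ lies in $[0,x]$. With $K,I,J$ held fixed, the right side is minimized over $c\ge1$ at $c=1$ or, when $I>0$, at $c=1/I$. At the latter point it equals

$$\frac{K-1}{I}+\frac{z^2}{I}+J-I\ge x-z+z^2\ge\omega(x).\qquad∎$$

**Proof of Theorem 1.** Fix a topological order of $G$ and optimal predictors $h_j$. Apply Lemma 2 at each $j$, with $P$ the set of its predecessors, and attach the index $j$ to $M$, $g$ and $x$. The extremal coefficients telescope, so

$$\sum_jR_j(G)-\theta(V)\ge\sum_j\omega(x_j)\ge0.\tag{4}$$

Suppose the left side is zero. Then $g_j=\min(w_j,M_j)$ almost everywhere, and Lemma 2 is an equality at each node. If $h_j(\mathbf 1)<1$, then $h_j=g_j<M_j$ on $\{M_j>0\}$, so $w_j=h_j(w)$ there. If $h_j(\mathbf 1)\ge1$, then $J=K\ge1$, so $R_j(G)=1-J=0$ and $w_j=h_j(w)$ almost everywhere.

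Thus almost every $w\ne0$ is obtained from its first positive coordinate by the recursion $w_j=h_j(w)$. Let $r_s$ be the integral of $w_s$ over the set where that coordinate is $s$. By homogeneity, $H=\sum_s\delta_{v_s}$.

Conversely, if $G$ generates $H$, then

$$\sum_jR_j(G)\le\sum_jr_j=\sum_sv_{ss}\le\sum_s\max_jv_{sj}=\theta(V).\tag{5}$$

By (4), equality holds throughout. ∎

## Appendix B. Proof of Theorem 2 (Hadamard Inequality)

Let $\prec$ be a topological order of $G$. The symbol $<$ refers to the order in which $B$ is triangular. For $y\ge0$ write $e_j(y)=y_j-h_j(y)$, so that $e_{sj}=e_j(b_s)$. Let $\rho_j$ be the $j$th factor in the middle term of (2).

**Normalization.** Choose any numbers $\rho_j'>\rho_j$. Divide column $j$ by $\rho'_j$ and replace $h_j(y)$ by $h_j(\rho_1'y_1,\dots,\rho'_py_p)/\rho_j'$. This divides $e_{sj}$ by $\rho_j'$. Since $\rho'_j$ may decrease to $\rho_j$, it suffices to prove that $\det B\le1$ when every $\rho_j\le1$.

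The idea is to give each column one unit of weight, which is handed out to the rows in turn. A row may need more weight than a column has left. The factor lost in this way is recovered when the column's own row is reached.

**Construction of the weights.** For $s=0,\dots,p$ we construct numbers $\sigma_j^s\ge0$, $j>s$. We put $\tau^s_j=\min(1,\sigma_j^s)$ for $j>s$ and $\tau_j^s=1$ for $j\le s$. They will satisfy

$$\sigma_j^sy_j\le\sum_l\tau_l^s\,e_l(y)^-\quad\text{for all }j>s\text{ and all }y\ge0\text{ with }y_1=\dots=y_s=0.\tag{6}$$

Start from $\sigma^0=0$. Fix $s\ge1$, and write $\sigma,\tau$ for $\sigma^{s-1},\tau^{s-1}$.

The map $y\mapsto h_l(y^+)$ is sublinear and non-decreasing on $\mathbb R^p$. A subgradient at $b_s$ gives a linear form $L_l(y)=\sum_{m\prec l}a_{ml}y_m$ with $a_{ml}\ge0$, such that $L_l\le h_l$ on the orthant and $L_l(b_s)=h_l(b_s)$. Working backwards along $\prec$, define

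$$\xi_j=\sum_{l\succ j}a_{jl}\phi_l,\qquad\phi_j=\begin{cases}\min(1-\tau_j,\xi_j),&j\ne s,\\1-\tau_s,&j=s.\end{cases}$$

Set $\sigma_j^s=\sigma_j+\xi_j$ for $j>s$. Then $\tau^s_j=\tau_j+\phi_j$ for every $j$.

For $y\ge0$ put

$$Q_j=\sum_{m\preceq j}\sum_{l\succ j}a_{ml}\phi_ly_m,\qquad Q_{j-}=\sum_{m\prec j}\sum_{l\succeq j}a_{ml}\phi_ly_m.$$

Thus $Q_{j-}$ is the value of $Q$ at the node just before $j$. It is zero at the first node, and $Q_j$ is zero at the last. Directly from the definitions,

$$Q_j-Q_{j-}=\xi_jy_j-\phi_jL_j(y),\qquad Q_j\ge\xi_jy_j,\qquad Q_{j-}\ge\phi_jL_j(y).\tag{7}$$

**Verification of (6).** Let $y_1=\dots=y_s=0$. Then $\xi_ly_l\ge\phi_ly_l$ for every $l$, including $l=s$. So (7) gives

$$Q_{l-}-Q_l\le\phi_l\{h_l(y)-y_l\}\le\phi_le_l(y)^-.$$

Summing over $l\succ j$ gives $\xi_jy_j\le Q_j\le\sum_l\phi_le_l(y)^-$. Adding (6) at stage $s-1$ proves (6) at stage $s$.

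**Bounding one diagonal entry.** Now take $y=b_s$, so that $L_j(y)=y_j-e_{sj}$. Put $\nu=\sum_l\tau_le_{sl}^-$ and

$$W_j=\nu+Q_j+\sum_{l\succ j}\phi_le_{sl}^+,\qquad W_{j-}=\nu+Q_{j-}+\sum_{l\succeq j}\phi_le_{sl}^+.$$

Before the first node, $W$ has the value

$$T_s=\sum_l\tau_l^{s-1}e_{sl}^-+\sum_l(\tau_l^s-\tau_l^{s-1})e_{sl}^+.$$

By (7),

$$W_j-W_{j-}\le(\xi_j-\phi_j)y_j.\tag{8}$$

Write $\psi_j^s=\max(1,\sigma_j^s)=\sigma_j^s+1-\tau_j^s$ for $j>s$. Since $y_1=\dots=y_{s-1}=0$, (6) at stage $s-1$ gives $\sigma_jy_j\le\nu$ for $j\ge s$. By (7), $\phi_jy_j\le Q_{j-}+\phi_je_{sj}^+$. Adding these two bounds,

$$\psi_j^{s-1}y_j\le W_{j-}\quad\text{whenever }j\ge s\text{ and }\phi_j=1-\tau_j.\tag{9}$$

Follow $W$ through the nodes $j\prec s$.

- If $j<s$, then $y_j=0$, and (8) gives $W_j\le W_{j-}$.
- If $j>s$, then $\xi_j-\phi_j=\psi_j^s-\psi_j^{s-1}\ge0$. When this difference is positive, $\phi_j=1-\tau_j$ and (9) applies. Whether it is positive or zero, (8) gives $W_j\le W_{j-}\psi_j^s/\psi_j^{s-1}$.

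Finally apply (9) at $j=s$. All the ratios are at least one, so

$$\psi_s^{s-1}\,b_{ss}\le T_s\prod_{j>s}\frac{\psi_j^s}{\psi_j^{s-1}}.\tag{10}$$

**Combining the rows.** Multiply (10) over $s$. As $\psi^0_j=1$, the ratios telescope to $\prod_j\psi_j^{j-1}$, which cancels the same factor on the left. Hence $\det B\le\prod_sT_s$. For each $l$, the increments $\tau_l^s-\tau_l^{s-1}$ are nonnegative and sum to one. Therefore $\sum_sT_s\le\sum_l\rho_l\le p$, and the arithmetic–geometric mean inequality gives $\prod_sT_s\le1$. This proves the first inequality in (2). The second is immediate.

**The equality case.** Return to the original scaling. Let $\mu(s)$ be the $\prec$-first index at which $b_s$ is positive. Then $\mu(s)\ge s$ and

$$e_{s\mu(s)}=b_{s\mu(s)}>0.\tag{11}$$

If the outer terms of (2) are equal, then $\rho_j=\sum_s|e_{sj}|$ for all $j$, so each residual column has at most one positive entry. By (11), $\mu$ is injective, and hence it is the identity. Thus $e_{jj}=b_{jj}$ for all $j$, and equality forces all other residuals to vanish. The converse is clear. ∎

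## Appendix C. Proofs of Theorem 3 and Proposition 1 (Identifiability)

**Proof of Theorem 3.** We first show that $G$ generates $H$ if and only if there are $h_j\in\mathcal H_{\mathrm{pa}_G(j)}$ with

$$b_{sj}=h_j(b_s)+b_{jj}1\{s=j\}\quad\text{for all }s,j.\tag{12}$$

Sufficiency is the definition. For necessity, the rows of $B$ lie on $p$ distinct rays, so $v_s=b_{\iota(s)}$ for a permutation $\iota$. Since $v_s\ne0$, we have $b_{\iota(s)s}=r_s>0$. Thus $\iota(s)\le s$ for all $s$, and $\iota$ is the identity.

(i) Rescaling the maps $f_j(w^{1/\alpha})^\alpha$ shows that $G_0$ satisfies (12). Equality in (5) then gives

$$\theta(V)=\sum_sb_{ss},\qquad b_{sj}\le b_{ss}.\tag{13}$$

It also gives $R_j(G)=b_{jj}$ for every $G$ satisfying (12). The claims now follow from Theorems 1 and 2, applied with optimal predictors.

(ii) Suppose $h_j(\mathbf 1_{\{m\}})=0$ for a parent $m$ in (12). By subadditivity and monotonicity, $h_j$ does not depend on $w_m$, and the edge can be deleted. So every edge $m\to j$ of an inclusion-minimal minimizer has $b_{mj}\ge b_{mm}h_j(\mathbf 1_{\{m\}})>0$. Conversely, (12) forces $b_{sj}=0$ unless $j$ is reachable from $s$ in $G$. The two ancestral relations therefore agree.

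Let $\mathcal H=\mathcal M$. If (12) holds with $h_j(w)=\max_mc_mw_m$, then row $m$ gives $c_m\le b_{mj}/b_{mm}$. Row $i$ then gives $\Delta_{ij}\le0$ for each $i\ne j$ outside $\mathrm{pa}_G(j)$. Hence $G\supseteq G^*$.

For the converse, $\kappa_{sj}=b_{sj}/b_{ss}$ is a maximal path weight, so $\kappa_{sj}\ge\kappa_{sm}\kappa_{mj}$. If $\kappa_{sj}>0$ and $s\ne j$, take a longest increasing chain from $s$ to $j$ along which the $\kappa$'s multiply to $\kappa_{sj}$. Each of its steps is an edge of $G^*$. So (12) holds on $G^*$ with $c_m=b_{mj}/b_{mm}$.

(iii) Use optimal predictors, and put $n_j=(|\mu^{-1}(j)|-1)^+$. By (11) and $R_j(G)\le1$,

$$\rho_j\le R_j(G)-n_j\beta\le R_j(G)(1-\beta)^{n_j}.$$

Ancestry is transitive, so $\mu\circ\mu=\mu$. Hence $\sum_jn_j=p-|\mu(V)|=|\{s:\mu(s)\ne s\}|=N$. Now apply the first inequality in (2). ∎

**Proof of Proposition 1.** Let $a_u$ satisfy $a_u^{-\alpha}L(a_u)\sim1/u$, and put $U_j=\log Y_j/\log u$. By homogeneity, for some $\varepsilon_0>0$ and all large $u$, the event $\|Y\|_\infty>u$ forces $\epsilon_s>\varepsilon_0a_u$ for some $s$. Two such indices occur with probability $O(u^{-2})$. The limiting conditional probability of the index $s$ is $\max_jb_{sj}/\theta(V)$, which equals $\pi_s$ by (13).

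If $s\in\mathrm{An}(j)$, then $Y_j$ is at least a constant multiple of $u$. Otherwise $Y_j$ is independent of $\epsilon_s$, so $\mathbb P(\epsilon_s>\varepsilon_0a_u,\ U_j>\varepsilon)=O(u^{-1-\varepsilon})$. In addition, $\mathbb P(U_j>1+x\mid\|Y\|_\infty>u)\le u^{-x}$.

Consequently the conditional law of $U$ converges in 1-Wasserstein distance to that of $I=(1\{s\in\mathrm{An}(j)\})_j$, where $s\sim\pi$. After division by $\log u$, the loss is Lipschitz in $U$, uniformly in the offsets. Hence

$$\frac{\tilde R_{j\mid A}(u)}{\log u}\to\inf_a\mathbb E\bigl|I_j-\max\bigl(\{a_0\}\cup\{I_m+a_m:m\in A\}\bigr)\bigr|.$$

For each level $x\in(0,1)$, the set of $s$ on which the predictor exceeds $x$ is either $V$ or a union $\bigcup_{m\in A'}\mathrm{An}(m)$ with $A'\subseteq A$. The set $V$ misclassifies mass $1-\pi(\mathrm{An}(j))\ge\pi(\mathrm{An}(j))$, so it is no better than $A'=\emptyset$. Integrating over $x$ shows that the limit is at least

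$$\min_{A'\subseteq A}\pi\Bigl(\mathrm{An}(j)\,\triangle\bigcup_{m\in A'}\mathrm{An}(m)\Bigr).$$

This value is attained by taking $a_0=0$, $a_m=0$ on $A'$, and $a_m=-1$ elsewhere.

The last expression is the $\ell_1$ residual of column $j$ of the triangular matrix $(\pi_s1\{s\in\mathrm{An}(j)\})$ under the predictor $\max_{m\in A'}w_m$. By Theorem 2, the product of these limits along $G$ is at least $\prod_j\pi_j$. Equality holds exactly when each $\mathrm{An}(j)\setminus\{j\}$ is a union of sets $\mathrm{An}(m)$ with $m\in\mathrm{pa}_G(j)$. This means that $G$ contains the transitive reduction. There are finitely many DAGs, so the claim follows. ∎

## Appendix D. Proof of Theorem 4 (Recovery)

**Concentration.** Put $\Lambda=\log(pk/\delta)$. Taking $C\ge1$, the hypothesis implies $1\le\Lambda\le k$. Implied constants below are universal. Let $\tilde\ell$ be $\hat\ell$ computed from the true $Y$. By the identity in (3), $|\mathbb E\tilde\ell(c)-\ell(c)|\le\zeta(u)$.

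The variables $E_m=\log^+(2Y_m/u)$ have $q$th moments $2q!/u$. Each summand of $k\tilde\ell(c)$ has the form $\max_m\{E_m+\log(c_m/2)\}^+$. If $c$ has at most $d+1$ nonzero entries, its $q$th moment is therefore at most $2(d+1)q!/u$. There are at most $(3pk)^{d+1}$ such grid vectors. Bernstein's inequality and a union bound give $|\tilde\ell-\mathbb E\tilde\ell|=O(d\sqrt{\Lambda/k})$ for all of them, with probability at least $1-\delta/2$.

Ranks change $\tilde\ell(c)$ by at most $\sum_{m:c_m>0}k^{-1}\sum_t|\hat E_m^{(t)}-E_m^{(t)}|$. The two sequences are ordered alike. So the inner sum equals $\int_0^\infty|\hat N_m(y)-N_m(y)|\,dy$, where $\hat N_m(y)$ and $N_m(y)$ count their terms above $y$.

Here $N_m(y)$ is binomial with mean $2ke^{-y}$, and $|\hat N_m(y)-2ke^{-y}|\le\min(1,2ke^{-y})$. Thus

$$\|\hat N_m-\mathbb EN_m\|_{L^1}\le1+\log 2k,\qquad\mathbb E\|N_m-\mathbb EN_m\|_{L^1}\le2\sqrt{2k}.$$

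We use the following inequality of Pinelis and Sakhanenko (1986). Suppose independent centred vectors $\chi_t$ in a separable Banach space satisfy $\sum_t\mathbb E\|\chi_t\|^q\le q!\,vb^{q-2}/2$ for all $q\ge2$. Then $\|\sum_t\chi_t\|$ exceeds its mean by at most $O(\sqrt{vy}+by)$, with probability at least $1-e^{-y}$.

This applies to the centred indicator functions in $L^1$, with $v=O(k)$ and $b=2$. After a union bound over $m$, the rank error is $O(d\sqrt{\Lambda/k})$ with probability at least $1-\delta/2$. Restricting to the grid changes $R_{j\mid A}$ by at most $d/k$. Hence, with probability at least $1-\delta$,

$$|\hat R_{j\mid A}-R_{j\mid A}|\le\eta,\qquad|\hat D_{j\mid A}-D_{j\mid A}|\le\eta\qquad\text{for all }j\text{ and }|A|\le d.\tag{14}$$

We work on this event. Note that $2\eta+d\lambda<2d\lambda\le\gamma^4/16$.

**Two local bounds.** Use the notation of Lemma 2 with $h\in\mathcal M_A$. Then $g(w)=\max_{m\in A}c_mw_m$ with all $c_m\le1$, and $x=\sum_s|\min\{b_{sj},M(b_s)\}-g(b_s)|$. We claim that

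$$x\ge\gamma M(b_j),\tag{15}$$

$$x\ge\gamma\bigl[\gamma-\{b_{ij}-M(b_i)\}^+\bigr]\quad\text{for each }i\in\mathrm{pa}_{G^*}(j)\setminus A.\tag{16}$$

For (15), recall from (13) that $M(b_j)\le b_{jj}\le1$. If $g(b_j)=0$, row $j$ contributes $M(b_j)$ to $x$. Otherwise $g(b_j)=c_mb_{jm}>0$ for some $m$, and then $b_{mj}=0$. Rows $j$ and $m$ contribute at least $(1-c_m)M(b_j)+c_mb_{mm}\ge\gamma M(b_j)$.

For (16), put $v=\min\{b_{ij},M(b_i)\}$. If $g(b_i)=0$, then $x\ge v$, which suffices. Otherwise $g(b_i)=c_mb_{im}>0$ for some $m\ne i,j$. Since $b_{mm}/b_{im}\ge\gamma$, rows $i$ and $m$ give

$$x\ge(v-c_mb_{im})^++(c_mb_{mm}-b_{mj})^+\ge\gamma\,(v-b_{im}b_{mj}/b_{mm}).$$

Now (16) follows from $\Delta_{ij}\ge\gamma$.

**The global minimizer.** Let $G\ne G^*$. Suppose $n_-$ nodes lack a parent from $G^*$, and $n_+$ nodes have a strict superset of their parents in $G^*$. Use the notation of (4). For each node $j$ of the first kind, choose a missing parent $i$. There are two cases.

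- If $b_{ij}-M_j(b_i)\le\gamma/2$, then (16) gives $x_j\ge\gamma^2/2$, so $\omega(x_j)\ge\gamma^4/4$.
- Otherwise $j$ raises the running maximum of row $i$ by more than $\gamma/2$, and $j$ precedes $i$ by (13). If $q_i$ nodes are assigned to $i$ in this way, then $M_i(b_i)\ge q_i\gamma/2$. By (15) and convexity, $\omega(x_i)\ge q_i\gamma^4/4$.

One of the two cases accounts for at least $n_-/2$ nodes. So (4) gives $\sum_jR_j(G)-\sum_jR_j(G^*)\ge n_-\gamma^4/8$. Nodes with unchanged parents cancel in $\hat S$. By (14),

$$\hat S(G)-\hat S(G^*)\ge n_-(\gamma^4/8-2\eta-d\lambda)+n_+(\lambda-2\eta)>0.$$

**The algorithm.** Let $A^*=\mathrm{pa}_{G^*}(j)$. Then $R_{j\mid A^*}=b_{jj}$, and row $j$ shows that $\theta(A^*\cup\{j\})-\theta(A^*)\ge b_{jj}$. Hence $D_{j\mid A^*}=0$ and $A^*$ is feasible.

Any feasible $A$ has $D_{j\mid A}\le\lambda+\eta\le\gamma^4/16$. Lemma 2, with $P=A$ and an optimal $h$, gives $x\le\gamma^2/4$. By (15), $M(b_j)\le\gamma/4$.

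If $A$ omits some $i\in A^*$, then (16) gives $b_{ij}-M(b_i)\ge3\gamma/4$. Therefore

$$R_{j\mid A}\ge\sum_s\{b_{sj}-M(b_s)\}^+\ge b_{jj}+\gamma/2.$$

Since $2\eta+d\lambda<\gamma/2$, the algorithm prefers $A^*$ to $A$.

If $A\supsetneq A^*$, we still have $R_{j\mid A}\ge b_{jj}$. This is clear when $h(b_j)=0$. Otherwise $h(b_j)=c'_mb_{jm}>0$ for some coefficient $c'_m$ of $h$. Rows $j$ and $m$ then contribute at least $b_{jj}+c'_m(b_{mm}-b_{jm})\ge b_{jj}$, because $b_{jm}\le\gamma/4\le b_{mm}$. Since $\lambda>2\eta$, the algorithm again prefers $A^*$.

**The logarithmic score.** Every pair $(j,A)$ occurs in some DAG, so Theorem 3 shows that all $R_{j\mid A}$ are positive. For a fixed model, (14) with $\delta=1/k$ gives $\log\hat R_{j\mid A}-\log R_{j\mid A}=o_P(\lambda)$. Graphs not containing $G^*$ have a fixed positive population gap by Theorem 3. Strict supergraphs of $G^*$ have the same population score and pay an extra penalty of at least $\lambda$. ∎

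## References

Bücher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Chaudhuri, A., Bhattacharya, A. and Ni, Y. (2026). MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643.

Davis, R. A. and Resnick, S. I. (1993). Prediction of stationary max-stable processes. *Ann. Appl. Probab.* 3, 497–525.

Gissibl, N. and Klüppelberg, C. (2018). Max-linear models on directed acyclic graphs. *Bernoulli* 24, 2693–2720.

Gissibl, N., Klüppelberg, C. and Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. *Scand. J. Stat.* 48, 188–211.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49, 1755–1778.

Klüppelberg, C. and Krali, M. (2021). Estimating an extreme Bayesian network via scalings. *J. Multivariate Anal.* 181, 104672.

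Li, M. and Castro-Camilo, D. (2026). Causal discovery in multivariate extremes via tail asymmetry. arXiv:2604.21620, first and revised versions.

Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15, 3065–3105.

Makogin, V., Spodarev, E. and Sukhanov, I. (2026). Extrapolation of max-stable random fields with Fréchet marginals. arXiv:2604.16206.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 143–148.

Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.

Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

Tran, N. M., Buck, J. and Klüppelberg, C. (2024). Estimating a directed tree for extremes. *J. R. Stat. Soc. B* 86, 771–792.
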